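# Live Paths of Deep ReLU Neural Networks and a Critical Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a ReLU network with $H$ hidden layers and normally distributed weights, a path is active for a given input with probability $2^{-H}$. In this paper, we determine up to constant factors the probability that it is active for *at least one* input, when the widths exceed a fixed power of $H$. For input dimension $2\le d_x\le5$ the order is $2^{-H}H^{d_x-1}$. For $d_x\ge6$ it is $2^{-H}H^{\alpha}(\log H)^{-3/2}$, with an explicit exponent $\alpha<d_x-1$ that grows like $d_x^{1/3}$. The result extends to regular input sets of any real dimension.

## 1 Introduction

The output of a ReLU network is a sum over paths from the input layer to the output layer, each switched on or off by the neurons it passes through. Choromanska et al. [1] and Kawaguchi [2] analyzed loss surfaces by modelling these switches as Bernoulli variables independent of the input. Nitta proved that, under normal initialization, a path is on with probability $2^{-H}$ for each fixed nonzero input [3].

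This probability is an average over the weights. Once they are drawn, a path may be off for every input, and its term then disappears from the sum. We call a path *live* if some input activates it. What proportion of the paths are live?

**Activation of paths.** Hanin and Nica showed that, at a single input, the gates can be replaced in distribution by independent fair coins [4]. Balduzzi et al. [5] and Lakshminarayanan and Singh [6] studied the paths that are active for two given inputs. Hanin and Rolnick bounded the expected number of activation regions of a whole network [7]. The closest answer to our question that we know of concerns linear gates. Wendel proved that $H$ independent isotropic open half-spaces through the origin of $\mathbb R^{d_x}$ intersect with probability [8]
$$2^{1-H}\sum_{i<d_x}\binom{H-1}{i}\asymp 2^{-H}H^{d_x-1}.\tag{1}$$

**Geometry of wide networks.** Cho and Saul computed how an infinitely wide ReLU layer transforms angles [9]. Hayou et al. showed that the angle between two fixed inputs is asymptotically $3\pi/l$ after $l$ layers [10]. Matzberger and Prochno gave finer expansions and uniform finite-width estimates [11]. Di Lillo et al. proved that the expected boundary volume of the active region of one neuron does not depend on its depth [12]. In this sense a deep gate has as much boundary as a linear gate, which suggests that (1) might also hold along a path.

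**Results of this paper.** We prove that the order in (1) is correct along a path for $2\le d_x\le5$ and incorrect for every $d_x\ge6$. We find the true order in all dimensions, including its logarithmic factor. We also determine how many random training patterns are needed to activate a fixed share of the live paths.

The proof compares the set of activating inputs with a branching process in a random environment. The three regimes of Theorem 1 parallel those known for such processes [13, 14], and Lemma 3 is an analogue of Agresti's bounds [15]. The network has no branching property, so the comparison has to be proved directly.

## 2 Analysis on live paths

### 2.1 Network model

We use the network of [2, 3]. It has no biases, input dimension $d_0=d_x\ge2$, hidden widths $d_1,\dots,d_H$, and activation $\varphi(u)=\max(0,u)$. The weights are independent centered normal variables whose variance depends only on the layer.

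Multiplying a layer or an input by a positive number changes no gate. We may therefore take inputs on the unit sphere $S\subset\mathbb R^{d_x}$ and write
$$h_0(x)=x,\qquad h_l(x)=\sqrt{2/d_l}\;\varphi\big(W_lh_{l-1}(x)\big),$$
where the entries of $W_l$ are standard normal. This covers both the initialization of [3] and He initialization.

Fix a path with hidden neurons $j_1,\dots,j_H$, and let $u_l(x)=(W_lh_{l-1}(x))_{j_l}$. The path is *active* at $x$ if $u_l(x)>0$ for all $l\le H$. It is *live on* $D\subset S$ if it is active at some point of $D$. By symmetry, the probability of this event is the expected proportion of live paths.

Let $\theta(x,y)$ denote the angle between $x$ and $y$. We make two assumptions.

**A1.** *$D$ is compact and regular of dimension $n>0$: it carries a probability measure $\mu$ such that caps centered in $D$ of radius $r\le\pi$ have measure $\asymp r^n$.*

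**A2.** *$d_1,\dots,d_{H-1}\ge H^{6d_x+12}$.*

The whole sphere satisfies A1 with $n=d_x-1$, and so does any compact smooth submanifold with its own dimension. Constants $c,C>0$, including those implicit in $O$ and $\asymp$, depend only on $d_x$, $D$ and $\mu$. The depth $H$ is always sufficiently large in terms of the same data.

### 2.2 Analysis

**The exponent.** Let $\Phi$ be the standard normal distribution function, and define
$$\kappa(t)=3\sqrt\pi\int_{\mathbb R}\big(\Phi(z)^t-\mathbf 1_{z>0}\big)\,dz\quad(t>0),\qquad \gamma=-3\sqrt\pi\int_{\mathbb R}\Phi\log\Phi\,dz.$$
The function $\kappa$ is smooth and strictly convex, with $\kappa(1)=0$ and $\kappa'(1)=-\gamma$. Substituting $z=-y/\sqrt t$ on the negative half-line and using dominated convergence gives
$$\kappa(t)\sim 3\pi/\sqrt{2t}\qquad(t\to0).\tag{2}$$
Put
$$\alpha=\min_{0<t\le1}\big(nt+\kappa(t)\big),$$
and let $\beta$ be the minimizer. If $n\le\gamma$, then $\beta=1$ and $\alpha=n$. If $n>\gamma$, then $\beta<1$ and $\alpha<n$. Whenever $n\ge\gamma$, we have $n+\kappa'(\beta)=0$.

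**Theorem 1.** *Under A1 and A2,*
$$P(\text{the path is live on }D)\asymp R_H:=\begin{cases}2^{-H}H^{n},&n<\gamma,\\[2pt] 2^{-H}H^{n}(\log H)^{-1/2},&n=\gamma,\\[2pt] 2^{-H}H^{\alpha}(\log H)^{-3/2},&n>\gamma.\end{cases}$$

**Theorem 2.** *Assume A1 and A2. Let the training patterns $x_1,\dots,x_m$ be independent with law $\mu$, and independent of the weights. Given that the path is live on $D$, the probability that some $x_i$ activates it is at most $C(m/H^n)^{\beta/2}$. It is at least $c$ if $m\ge H^n$.*

**Corollary 1.** *For $D=S$, the first case of Theorem 1 holds when $2\le d_x\le5$, and the third holds when $d_x\ge6$. Moreover, $\alpha\sim\frac32(9\pi^2d_x)^{1/3}$ as $d_x\to\infty$.*

*Proof of Corollary 1.* Two integrations by parts and the symmetry $z\mapsto-z$ give
$$-\int\Phi\log\Phi=\int\frac{\Phi'^2}{\Phi}=\frac1\pi\int\frac{e^{-z^2}}{1-(2\Phi(z)-1)^2}\,dz.$$
The number $(2\Phi(z)-1)^2$ is the Gaussian measure of the square $[-|z|,|z|]^2$. Compare this square with its inscribed disc and, following Pólya, with the centered disc of equal area. The denominator then lies between $e^{-2z^2/\pi}$ and $e^{-z^2/2}$. Hence
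$$4<3\sqrt2\le\gamma\le3\sqrt{\pi/(\pi-2)}<5,$$
which proves the first statement. As $n\to\infty$ we have $\beta\to0$, so (2) gives
$$\alpha\sim\min_{t>0}\big(nt+3\pi/\sqrt{2t}\big)=\tfrac32(9\pi^2n)^{1/3}.\qquad∎$$

**Flow of analysis.** Lemma 1 replaces the net inputs by independent Gaussian fields. Lemma 2 splits each field into a constant part, which serves as an environment, and a small fluctuation. Lemma 3 bounds the probability of being live, given the environment, by functionals of a random walk with about $\log H$ steps. Lemmas 4 and 5 allow us to average these functionals. Lemmas 1 and 5 are proved in the supplementary material. We use Dudley's entropy bound and the Borell–TIS inequality in their standard forms [16].

**Reduction to Gaussian fields.** Define $f:[0,\pi]\to[0,\pi/2]$ and $F:[-1,1]\to[0,1]$ by
$$\cos f(\theta)=F(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}.\tag{3}$$
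Jointly standard normal variables $U,U'$ with correlation $r$ satisfy $2E[\varphi(U)\varphi(U')]=F(r)$ [9]. Since $F'(\cos\theta)=1-\theta/\pi$, the map $F$ is 1-Lipschitz. Also $0<f(\theta)<\theta$ for $\theta>0$.

Write $\theta_1=\theta$ and $\theta_{l+1}=f(\theta_l)$. Let $g_1,\dots,g_H$ be independent continuous centered Gaussian fields on $S$ with
$$E[g_l(x)g_l(y)]=\cos\theta_l(x,y).$$

**Lemma 1.** *Under A2, the network and the fields can be coupled so that $\max_l\sup_S|u_l-g_l|\le1/H$ with probability at least $1-e^{-H}$.*

From now on, fix $|s|\le2/H$ and put
$$A=A(s)=\{x\in D:\ g_l(x)>s\text{ for all }l\le H\},\qquad M=\#\{i\le m:\ x_i\in A\}.$$
All estimates below are uniform in $s$.

**The environment.** Let $\xi_l$ be the average of $g_l$ over the whole sphere $S$. Let $\sigma_l^2$ be the average of $1-\cos\theta_l(x,y)$ over $y\in S$, which does not depend on $x$. Then
$$\operatorname{Cov}(\xi_l,g_l(x))=\operatorname{Var}\xi_l=1-\sigma_l^2.$$
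Hence $v_l=(g_l-\xi_l)/\sigma_l$ is an isotropic field of unit variance, independent of $\xi_l$. With $z_l=(\xi_l-s)/\sigma_l$, the condition $g_l(x)>s$ becomes $v_l(x)>-z_l$.

We call $z=(z_l)$ the *environment*. In the first layer $\xi_1=0$ and $\sigma_1=1$, so $z_1=-s$.

**Lemma 2.** *We have $\sigma_l\asymp1/l$, and for $\theta=\theta(x,y)>0$,*
$$|E[v_l(x)v_l(y)]|\le C(l\theta)^{-1/2},\qquad E(v_l(x)-v_l(y))^2\le Cl^2\theta^2.\tag{4}$$
*For $2\le l\le H$, the density $p_l$ of $z_l$ satisfies*
$$p_l(t)\le C/l,\qquad \big|2p_l(t)-3\sqrt\pi/l\big|\le Cl^{-3/2}(1+t^2).\tag{5}$$
*Moreover, $P(z_l>2)\ge c$ and $P(0<z_l<1)\ge c/l$ for these $l$.*

*Proof.* Expanding (3) gives
$$1/f(\theta)-1/\theta=1/(3\pi)+O(\theta).$$
The left side is positive and continuous on $(0,\pi]$, so it is at least $c$. Thus $\theta_l\le C/l$. Summing the expansion gives $1/\theta_l=1/\theta+l/(3\pi)+O(\log(l+1))$. Consequently
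$$|l\theta_l-3\pi|\le C\min\Big(1,\ \frac1{l\theta}+\frac{\log(l+1)}l\Big)\le C(l\theta)^{-1/2},$$
and
$$1-\cos\theta_l=\frac{9\pi^2}{2l^2}\big(1+O((l\theta)^{-1/2})\big).$$
Since $\theta^{-1/2}$ is integrable on $S$, we get $\sigma_l^2=\frac{9\pi^2}{2l^2}(1+O(l^{-1/2}))$. The correlation of $v_l$ is $1-(1-\cos\theta_l)/\sigma_l^2$, and $\theta_l\le\theta$. This gives (4).

For $l\ge2$ we have $1-\sigma_l^2\ge1-\sigma_2^2>0$ and
$$p_l(t)=\frac{\sigma_l}{\sqrt{2\pi(1-\sigma_l^2)}}\exp\Big(-\frac{(\sigma_lt+s)^2}{2(1-\sigma_l^2)}\Big).$$
The remaining claims follow because $|s|\le2/l$. ∎

**Analysis in a fixed environment.** Let $N=\lfloor\log H\rfloor$, $\lambda=(\log H)/N\in[1,2]$, and $H_j=e^{\lambda j}$. For $0\le j\le N$, define
$$Y_j=n\lambda j+\sum_{2\le l\le H_j}\log\Phi(z_l),\qquad \Sigma=\sum_{j=0}^Ne^{-Y_j}.$$
Thus $Y_0=0$, and $Y$ has independent increments. One may think of $e^{Y_j}$ as the expected number of cells of size $1/H_j$ that pass the first $H_j$ gates.

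To account for the variation inside a cell, take a cap $B$ of radius $1/H_j$ and set
$$\Gamma_{l,j}(t)=\begin{cases}P(\sup_Bv_l>-t),&l\le H_j,\\ \Phi(t),&l>H_j,\end{cases}\qquad \Pi_j=\prod_{l=2}^H\frac{\Gamma_{l,j}(z_l)}{\Phi(z_l)}\ge1.$$

**Lemma 3.** *For every $0\le j\le N$,*
$$P(A\ne\emptyset\mid z)\le Ce^{Y_j}\Pi_j,\qquad E[M\mid z]\asymp mH^{-n}e^{Y_N}.\tag{6}$$
*If $m\ge H^n$, then*
$$P(M>0\mid z)\ge c/\Sigma.\tag{7}$$

*Proof.* By A1, $D$ is covered by $CH_j^n$ caps of radius $1/H_j$. Each meets $A$ with conditional probability at most $\prod_{2\le l\le H_j}\Gamma_{l,j}(z_l)$. This gives the first part of (6). The second follows from $P(x\in A\mid z)=\prod_{l=1}^H\Phi(z_l)$.

For (7), we use Nelson's hypercontractive inequality [17] in the following form. If $V,V'$ are jointly standard normal with correlation $r$, then
$$P(V>-t,\ V'>-t)\le\Phi(t)^{2/(1+|r|)}\le\Phi(t)^{2-\min(1,2|r|)}.\tag{8}$$

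Assign a pair $(x,y)\in D^2$ to the largest $j\le N$ with $\theta(x,y)\le\pi/H_j$. The pairs in class $j$ have $\mu\otimes\mu$-measure at most $Ce^{-n\lambda j}$. For such a pair, if $H_{i-1}<l\le H_i$ with $i>j$, then $l\theta\ge ce^{i-j}$.

By (4), the correlation $r$ of $v_l(x)$ and $v_l(y)$ therefore satisfies
$$\min(1,2|r|)\le P(T\ge i-j).$$
Here $T\ge0$ is an auxiliary integer variable with $P(T\ge k)=\min(1,Ce^{-k/2})$. The same bound is trivial for $i\le j$.

Put $\Lambda_i=n\lambda i-Y_i$, which is nondecreasing in $i$. The first layer contributes a bounded factor, so (8) gives
$$\begin{aligned}\frac{P(x,y\in A\mid z)}{P(x\in A\mid z)^2}&\le C\exp\Big(\sum_{i=1}^NP(T\ge i-j)(\Lambda_i-\Lambda_{i-1})\Big)\\&=C\exp\big(E_T\Lambda_{(j+T)\wedge N}\big)\\&\le Ce^{n\lambda j}\,E_Te^{-Y_{(j+T)\wedge N}}.\end{aligned}$$
The last step uses $ET\le C$ and Jensen's inequality.

For each $i$, we have $\sum_jP((j+T)\wedge N=i)\le1+ET$. Integrating over pairs thus yields
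$$E[M(M-1)\mid z]\le C\,\Sigma\,E[M\mid z]^2.$$
If $m\ge H^n$, then also $1/E[M\mid z]\le Ce^{-Y_N}\le C\Sigma$. Now (7) follows from $P(M>0\mid z)\ge E[M\mid z]^2/E[M^2\mid z]$. ∎

**Averaging over the environment.** Put $w_{l,j}=\Phi^{\beta-1}\Gamma_{l,j}$. Let $Q_j$ be the law under which $z_2,\dots,z_H$ are independent with densities proportional to $w_{l,j}p_l$.

**Lemma 4.** *Uniformly in $j$ and in nonnegative functions $\chi$ of the environment,*
$$E[\Pi_j\chi]\asymp2^{-H}H^\alpha\,E_{Q_j}[e^{-\beta Y_N}\chi].\tag{9}$$
*Under each $Q_j$, the increments $\eta_i=Y_i-Y_{i-1}$ are independent and satisfy*
$$\sum_{i=1}^N\big|E_{Q_j}\eta_i-\lambda(n+\kappa'(\beta))\big|\le C,\qquad \operatorname{Var}_{Q_j}\eta_i\ge c,\qquad E_{Q_j}\eta_i^4\le C.\tag{10}$$

*Proof.* Let $l\le H_j$ and $\Delta=\Gamma_{l,j}-\Phi\ge0$. By (4) and Dudley's bound,
$$\int\Delta=E\sup_Bv_l\le Cl/H_j\le C.$$
We also have $\Delta(t)\le Ce^{-t^2/2+C|t|}$. This follows from Borell–TIS for $t<0$, and from $\Delta\le1-\Phi$ for $t\ge0$.

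Let $b=\beta/2$ and $G(t)=(1+t^8)\Phi(t)^{\beta-1}$. Since $1/\Phi(t)\le Ce^{t^2/2+|t|}$ and $(1-\beta)/(1-b)<1$, Hölder's inequality gives
$$\int(1+t^8)(w_{l,j}-\Phi^\beta)=\int G\Delta\le\Big(\int\Delta\Big)^b\Big(\int G^{1/(1-b)}\Delta\Big)^{1-b}\le C(l/H_j)^b.\tag{11}$$

For all $2\le l\le H$, set
$$e_l=l^{-3/2}+H^{-1}+l^{-1}(l/H_j)^b\,\mathbf 1_{l\le H_j}.$$
Then $e_l\le3/l$ and $\sum_le_l\le C$. We have $2P(z_l>0)=1+O(1/H)$. Integrating $\Phi^\beta-\mathbf 1_{t>0}$ with (5), and using (11), we find
$$2Ew_{l,j}(z_l)=1+\kappa(\beta)/l+O(e_l).$$
These numbers are also at least $c$, by Lemma 2. Hence $\prod_lEw_{l,j}(z_l)\asymp2^{-H}H^{\kappa(\beta)}$. Since $\prod_lw_{l,j}(z_l)=H^{-n\beta}e^{\beta Y_N}\Pi_j$, this proves (9).

Since $|\log\Phi(t)|\le C(1+t^2)$, the estimates (5) and (11) also give
$$E_{Q_j}\log\Phi(z_l)=\kappa'(\beta)/l+O(e_l),\qquad E_{Q_j}|\log\Phi(z_l)|^k\le C/l\quad(1\le k\le4).$$
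Furthermore $Q_j(z_l>2)\ge c$ and $Q_j(0<z_l<1)\ge c/l$, so $\operatorname{Var}_{Q_j}\log\Phi(z_l)\ge c/l$.

Finally, the sum of $1/l$ over $H_{i-1}<l\le H_i$ equals $\lambda+O(e^{-i})$ and is at least $c$. Summing the preceding estimates over this block, and expanding the fourth power, gives (10). ∎

**Lemma 5.** *Let $Y_0=0$, and let $Y$ have independent increments $\eta_i$ with $\sum_i|E\eta_i|\le C_0$, $\operatorname{Var}\eta_i\ge1/C_0$ and $E\eta_i^4\le C_0$. Put $L_N=\min_{0\le i\le N}Y_i$. The following hold with constants depending only on $C_0$.*

*(a) For $a\ge0$, $\;P(L_N\ge-a)\le C(1+a)(N+1)^{-1/2}$.*

*(b) For $a,t\ge0$, $\;P(L_N\ge-a,\ Y_N+a\le t)\le C(1+a)(1+t)^2(N+1)^{-3/2}$.*

*(c) There is a constant $K$ such that, for large $N$,*
$$P(L_N\ge-K)\ge cN^{-1/2},\qquad P(L_N\ge-K,\ Y_N\le K)\ge cN^{-3/2}.$$

Summing (b) over unit intervals shows that, for fixed $a\ge0$ and $\delta>0$,
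$$E\big[(1+a+Y_N)e^{-\delta Y_N};\ L_N\ge-a\big]\le C_{a,\delta}(N+1)^{-3/2}.\tag{12}$$
When $n\ge\gamma$, (10) allows us to apply Lemma 5 under any $Q_j$ to any segment of $Y$, read forwards or backwards.

**Proof of Theorems 1 and 2.** We show that
$$P(A\ne\emptyset)\le CR_H,\qquad P(M>0)\le C(m/H^n)^{\beta/2}R_H,\tag{13}$$
$$P(A\neq\emptyset)\ge P(M>0)\ge cR_H\quad\text{if }m\ge H^n.\tag{14}$$
These imply both theorems. Indeed, by Lemma 1, the set of points of $D$ that activate the path lies between $A(1/H)$ and $A(-1/H)$, except with probability $e^{-H}$. This error is negligible against $2^{-H}$ times any fixed power of $H$.

*Upper bounds.* A weighted geometric mean of the two bounds in (6), with $\Pi_j\ge1$, gives for every $j$
$$P(M>0\mid z)\le C(m/H^n)^{\beta/2}\,Z_j,\qquad Z_j:=e^{Y_j+\frac\beta2(Y_N-Y_j)}\Pi_j.$$
Also $P(A\ne\emptyset\mid z)\le CZ_j$ whenever $Y_j\le Y_N$.

If $n<\gamma$, take $j=N$. Since $\beta=1$, (9) gives $EZ_N\asymp2^{-H}H^n$.

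If $n\ge\gamma$, take $j$ to be a time at which $Y$ is smallest. By (9),
$$\sum_jE[Z_j;\,Y_j=L_N]\le C2^{-H}H^\alpha\sum_{j=0}^NE_{Q_j}\Big[e^{-(1-\beta)(Y_0-Y_j)}e^{-\frac\beta2(Y_N-Y_j)};\ Y_j=L_N\Big].$$
The event $Y_j=L_N$ says that the two independent walks $(Y_{j-i}-Y_j)_i$ and $(Y_{j+i}-Y_j)_i$ stay nonnegative. Each expectation therefore factorizes.

By (12), the forward factor is at most $C(N-j+1)^{-3/2}$. The backward factor is at most $C(j+1)^{-1/2}$ when $n=\gamma$, by Lemma 5(a). It is at most $C(j+1)^{-3/2}$ when $n>\gamma$, by (12). The sum over $j$ is accordingly $O(N^{-1/2})$ or $O(N^{-3/2})$. This proves (13).

*Lower bounds.* Write $Q=Q_0$. Since $\Pi_0=1$, (7) and (9) give
$$P(M>0)\ge c\,2^{-H}H^\alpha\, I,\qquad I=E_Q[e^{-\beta Y_N}/\Sigma].$$
Put $Y'_i=Y_{N-i}-Y_N$ and $\Sigma'=\sum_{i=0}^Ne^{-Y_i'}$. When $\beta=1$, we have $I=E_Q[1/\Sigma']$.

[For $n<\gamma$] Let $\delta=\gamma-n$. By (10), $Y'_i$ has mean at least $\delta i-C$ and fourth central moment at most $Ci^2$. For a large constant $a$,
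$$Q(Y'_i<\delta i/2-a\text{ for some }i)\le\sum_{i\ge1}\frac{Ci^2}{(a-C+\delta i/2)^4}\le\frac12.$$
Off this event, $\Sigma'\le C$. Thus $I\ge c$.

[For $n=\gamma$] Let $\mathcal E=\{\min_iY'_i\ge-K\}$, so that $Q(\mathcal E)\ge cN^{-1/2}$. Split $Y'$ at time $i$. Applying Lemma 5(a) to the later part and (12) to the earlier part gives
$$E_Q[\Sigma';\mathcal E]\le C\sum_i(i+1)^{-3/2}(N-i+1)^{-1/2}\le CN^{-1/2}.$$
By Cauchy–Schwarz, $I\ge Q(\mathcal E)^2/E_Q[\Sigma';\mathcal E]\ge cN^{-1/2}$.

[For $n>\gamma$] Let $\mathcal E=\{L_N\ge-K,\ Y_N\le K\}$, so that $Q(\mathcal E)\ge cN^{-3/2}$. Split $Y$ at time $i$. Apply Lemma 5(b) to the later part, with $a=K+Y_i$ and $t=2K$, and apply (12) to the earlier part. This gives
$$E_Q[\Sigma;\mathcal E]\le C\sum_i(i+1)^{-3/2}(N-i+1)^{-3/2}\le CN^{-3/2}.$$
Hence $I\ge e^{-\beta K}Q(\mathcal E)^2/E_Q[\Sigma;\mathcal E]\ge cN^{-3/2}$. This proves (14). ∎

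## 3 Discussion

The fields $g_l$ are independent and symmetric, so all $2^H$ sign vectors are equally likely to be realized by some input. The quantity $2^HP(A(0)\ne\emptyset)$ is therefore the expected number of sign vectors realized by the gates of one path at infinite width. For $H$ neurons of the first layer, (1) gives the order $H^{d_x-1}$. For one neuron from each layer, the exponent is $\alpha$, which grows only like $d_x^{1/3}$. The boundary volumes computed in [12] do not detect this difference.

The marginal probability $2^{-H}$ of [3] also gives a misleading estimate of how much data is needed to reach the live paths. Equating $m2^{-H}$ with $R_H$ suggests that about $H^\alpha$ training patterns suffice. Theorem 2 shows that the correct order is $H^n$. With $o(H^n)$ patterns, a path conditioned to be live is, with probability tending to one, absent from every term of the training error.

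Our statements concern the initial state. Since (13) and (14) hold for $|s|\le2/H$, both theorems persist under any change of the parameters that moves each $u_l$ by at most $1/H$ on $D$. We have not proved that a particular training algorithm meets this condition. The input dimension is fixed throughout, and the power in A2 has not been optimized.

## 4 Conclusions

We determined, up to constant factors, the expected proportion of paths of a wide deep ReLU network that are active for some input. The order is the same as for independent linear gates in input dimensions two to five. From dimension six on, it has a smaller exponent and an additional factor $(\log H)^{-3/2}$. It remains open whether the ratio to $R_H$ converges, and how narrow the network can be before the exponent changes.

## Supplementary material

**Proof of Lemma 1.** Coupling layers through square roots of covariance matrices is a known device [18]. We need a version that is uniform in the input and fails with probability much smaller than $2^{-H}$.

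Put $\widehat K_l(x,y)=\langle h_l(x),h_l(y)\rangle$, $K_l(x,y)=\cos\theta_{l+1}(x,y)$ and $\varepsilon=H^{-3d_x-3}$. For a large constant $C_1$, call layer $l$ *good* if, for all $x,y\in S$,
$$\|h_l(x)-h_l(y)\|\le e^{C_1H}\theta(x,y)^{1/2},\qquad|\widehat K_l(x,y)-K_l(x,y)|\le\varepsilon.\tag{15}$$
Layer 0 is good. We first show that all layers $l<H$ are good with probability at least $1-2e^{-2H}$.

Given the previous layers, $\|h_l(x)-h_l(y)\|^2$ is at most $2\|h_{l-1}(x)-h_{l-1}(y)\|^2$ times a $\chi^2_{d_l}/d_l$ variable. Thus, for $q=4d_x$,
$$E\|h_l(x)-h_l(y)\|^q\le C^l\theta(x,y)^q.$$
The constants in Kolmogorov's continuity theorem do not depend on the dimension of the target space. That theorem bounds the $q$-th moment of the $\frac12$-Hölder constant of $h_l$ by $C^{l+1}$. By Markov's inequality, the first part of (15) holds for all $l<H$ outside probability $e^{-2H}$.

For the second part, let $t=\varepsilon/H^2$. Let $r_l$ be the cosine of the angle between $h_l(x)$ and $h_l(y)$. Given nonzero $h_{l-1}(x)$ and $h_{l-1}(y)$, Bernstein's inequality gives
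$$\bigg|\frac{\widehat K_l(x,y)}{\|h_{l-1}(x)\|\,\|h_{l-1}(y)\|}-F(r_{l-1})\bigg|\le t$$
outside probability $2e^{-cd_lt^2}\le2e^{-cH^2}$, by A2.

Take a union bound over the layers and over all pairs, including equal points, in a net of $S$ of mesh $e^{-2(C_1+1)H}$. This net has $e^{O(H)}$ points, so the failure probability is at most $e^{-2H}$. On the net, induction gives $\|h_l(x)\|^2=1+O(lt)$ and $r_l=F(r_{l-1})+O(t)$. Since $F$ is 1-Lipschitz, $|\widehat K_l-K_l|\le CHt$ there. Passing to arbitrary points adds $O(e^{-H})$, by the Hölder bound. This proves (15).

Now fix a net $\mathcal N\subset S$ of mesh $H^{-3}$ with $|\mathcal N|\le CH^{3d_x-3}$. Suppose that $W_i$ and $g_i$ have been constructed for $i<l$. Regard $\widehat K_{l-1}$ and $K_{l-1}$ as matrices on $\mathcal N$. Draw a fresh standard normal vector $\zeta$, and draw $W_l$ and $g_l$ from their conditional laws given
$$u_l|_{\mathcal N}=\widehat K_{l-1}^{1/2}\zeta,\qquad g_l|_{\mathcal N}=K_{l-1}^{1/2}\zeta.$$
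Each of $W_l$ and $g_l$ has its prescribed law given the past, so this defines a coupling.

Condition on a past in which layer $l-1$ is good. Positive semidefinite matrices satisfy $\|U^{1/2}-V^{1/2}\|\le\|U-V\|^{1/2}$ in operator norm. Hence, at each net point, $u_l-g_l$ is centered normal with variance at most $|\mathcal N|\varepsilon\le CH^{-6}$.

On the cap of radius $H^{-3}$ around a net point $x'$, the Gaussian process $u_l(x)-u_l(x')$ has variance at most $H^{-6}+4\varepsilon\le5H^{-6}$. By (15), its metric entropy at scale $\delta$ is at most $C(H+\log(1/\delta))$. Dudley's bound shows that its expected supremum is $O(H^{-5/2})$. The same bounds hold for $g_l(x)-g_l(x')$.

By Borell–TIS, each of these three differences exceeds $1/(3H)$ in absolute value with probability at most $2e^{-cH^4}$. A union bound over $\mathcal N$ and $l$ completes the proof. ∎

**Proof of Lemma 5.** Estimates of this kind are classical for identically distributed increments, as is the method of cutting the walk into pieces. For general increments, bounds like (a) are due to Arak and to Denisov et al.; see [19]. We include a proof with the uniformity that we need.

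Centering the increments changes all partial sums by at most $C_0$, so assume that they are centered. Extend the sequence by standard normal increments if necessary.

(a) Let $\tau$ be the first time at which $Y_i<-a$. By optional stopping,
$$V_J:=E[Y_J+a;\ \tau>J]=a+E[\,|Y_\tau+a|;\ \tau\le J],$$
so $V_J$ is nondecreasing. Both $(Y_J+a)^+$ and $\mathbf 1_{\tau>J}$ are increasing functions of the increments. Harris's correlation inequality and the moment assumptions give
$$V_J\ge E[Y_J^+]\,P(\tau>J)\ge c\sqrt J\,P(\tau>J).$$
Therefore
$$V_{2J}-V_J\le P(\tau>J)\,E\max_{J<i\le2J}|\eta_i|\le CJ^{-1/4}V_J.$$
Iterating over powers of two gives $V_J\le CV_1\le C(1+a)$, which proves (a).

(b) We may assume $N\ge3$. Cut the increments into three nearly equal parts. On the event in question, the first part stays above $-a$, and the reversed walk $Y_{N-i}-Y_N$ of the last part stays above $-t$. Given these two parts, the sum of the middle part must lie in an interval of length $t$. By the Berry–Esseen theorem, this has probability at most $C(1+t)/\sqrt N$. Multiplying by the two bounds from (a) proves (b).

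(c) Take $a=1$, so that $V_J\ge1$. By (a),
$$E[(Y_J+1)^2;\ \tau>J]\le E(Y_{J\wedge\tau}+1)^2\le1+C\sum_{i<J}P(\tau>i)\le C\sqrt J.$$
The ranges $Y_J+1<\delta\sqrt J$ and $Y_J+1>\sqrt J/\delta$ thus contribute at most $C\delta$ to $V_J$. For a small constant $\delta$, it follows that
$$P\big(\tau>J,\ \delta\sqrt J\le Y_J+1\le\sqrt J/\delta\big)\ge\delta/(2\sqrt J).$$
This proves the first claim.

Apply the invariance principle to the next $J$ steps; it holds uniformly under our moment assumptions. For each fixed $\omega\ge1$ and all large $J$, we obtain
$$P\big(\tau>2J,\ \omega\sqrt J\le Y_{2J}\le(\omega+1)\sqrt J\big)\ge c_\omega/\sqrt J.$$
Take $J=\lfloor N/5\rfloor$. Impose this event on the first $2J$ steps, and also on the reversed walk of the last $2J$ steps. Condition on both parts.

Now $Y_N$ is the sum of the $N-4J$ middle increments plus a number of absolute value at most $\sqrt J$. By Berry–Esseen, there is a constant $K'\ge1$, independent of $\omega$, such that $|Y_N|\le K'$ has conditional probability at least $2/\sqrt J$.

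Suppose that $|Y_N|\le K'$ and that the walk is negative somewhere in the middle. Then either a forward partial sum of the first half of the middle, or a backward partial sum of its second half, exceeds $\omega\sqrt J/2$ in absolute value. By Kolmogorov's maximal inequality, each possibility has probability at most $C/\omega^2$. Given the half concerned, the other half produces $|Y_N|\le K'$ with probability at most $CK'/\sqrt J$.

For a large constant $\omega$, these cases have total conditional probability at most $1/\sqrt J$. Hence, with probability at least $cJ^{-3/2}$, we have $|Y_N|\le K'$ and $L_N\ge-K'-1$. ∎

## References

[1] Choromanska, A., Henaff, M., Mathieu, M., Ben Arous, G., and LeCun, Y. "The loss surfaces of multilayer networks," *AISTATS*, 2015.

[2] Kawaguchi, K. "Deep learning without poor local minima," *NeurIPS*, 2016.

[3] Nitta, T. "Spurious local minima of deep ReLU neural networks in the neural tangent kernel regime," arXiv:1806.04884.

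[4] Hanin, B. and Nica, M. "Products of many large random matrices and gradients in deep neural networks," *Comm. Math. Phys.*, vol. 376, 2020.

[5] Balduzzi, D., Frean, M., Leary, L., Lewis, J. P., Ma, K. W.-D., and McWilliams, B. "The shattered gradients problem: If resnets are the answer, then what is the question?," *ICML*, 2017.

[6] Lakshminarayanan, C. and Singh, A. V. "Neural path features and neural path kernel: Understanding the role of gates in deep learning," *NeurIPS*, 2020.

[7] Hanin, B. and Rolnick, D. "Deep ReLU networks have surprisingly few activation patterns," *NeurIPS*, 2019.

[8] Wendel, J. G. "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[9] Cho, Y. and Saul, L. K. "Kernel methods for deep learning," *NeurIPS*, 2009.

[10] Hayou, S., Doucet, A., and Rousseau, J. "On the impact of the activation function on deep neural networks training," *ICML*, 2019.

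[11] Matzberger, S. and Prochno, J. "The information cost of depth in random ReLU networks," arXiv:2612.30696.

[12] Di Lillo, S., Marinucci, D., Salvi, M., and Vigogna, S. "Fractal and regular geometry of deep neural networks," arXiv:2504.06250.

[13] Guivarc'h, Y. and Liu, Q. "Propriétés asymptotiques des processus de branchement en environnement aléatoire," *C. R. Acad. Sci. Paris Sér. I*, vol. 332, 2001.

[14] Geiger, J., Kersting, G., and Vatutin, V. A. "Limit theorems for subcritical branching processes in random environment," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 39, 2003.

[15] Agresti, A. "On the extinction times of varying and random environment branching processes," *J. Appl. Probab.*, vol. 12, 1975.

[16] Adler, R. J. and Taylor, J. E. *Random Fields and Geometry*, Springer, 2007.

[17] Nelson, E. "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[18] Basteri, A. and Trevisan, D. "Quantitative Gaussian approximation of randomly initialized deep neural networks," *Machine Learning*, vol. 113, 2024.

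[19] Denisov, D., Sakhanenko, A., and Wachtel, V. "First-passage times for random walks with nonidentically distributed increments," *Ann. Probab.*, vol. 46, 2018.
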